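\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Relative approximation by multivariate Erlang mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

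\begin{abstract}
We ask which densities on $\R_+^d$ can be approximated in uniform relative
error by countable Erlang mixtures with a common rate. For densities with a
Lipschitz logarithm and $d\le2$, we determine the distance to this class
exactly. It is the limit, as $\delta\to0$, of the worst error of local
approximation by positive sums of exponentials on balls of radius $\delta$ in
square-root coordinates. The same formula holds for log-concave densities in
every dimension. In general it fails for every $d\ge3$: the local error can
vanish while the distance is infinite. We also obtain relative-error rates in
terms of a second-order modulus of the log-density. Finally, we prove a sharp
bound on the tail dependence of an arbitrary Erlang mixture in terms of its rate
and its marginal decay. The extremal value is a H\"usler--Reiss coefficient.
\end{abstract}

\noindent\textbf{Keywords:} multivariate Erlang mixtures; relative error;
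Hilbert's projective metric; exponential sums; local-to-global principle; tail
dependence.

\section{Introduction}

Many quantities computed from a multivariate loss model are small. Examples are
the probability that several lines of business exceed high retentions together,
and the premium for a remote reinsurance layer. An approximation of the model is
useful for such quantities only if its error is small in proportion to them.

Erlang mixtures with a common rate are a standard approximating class in this
setting. They are weakly dense, by \cite{Tijms} in one dimension and
\cite{LeeLin} in general. Nguyen \cite{Nguyen} identified the usual construction
with the tensorized Sz\'asz--Mirakjan--Kantorovich operator
$\mathcal K_n^{(d)}$, and deduced convergence and rates in $L^p$ and in weighted
sup norms. These results concern absolute error, and the weights in
\cite{Nguyen} discount the tail. That denseness does not ensure a good fit in
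the tail is well recognized, and is one motivation for the transformed classes
of \cite{AlbrecherBladt}.

Here we keep the class and change the error. For positive functions $f,g$ on a
set $A$, let
\[
H_A(f,g)=\sup_A\log\frac gf-\inf_A\log\frac gf
\]
be Hilbert's projective distance, and write $H$ when $A=\R_+^d$. If $f$ and $g$
are densities, then $\sup|\log(g/f)|\le H(f,g)\le2\sup|\log(g/f)|$. Hence
\[
e^{-H(f,g)}\int\psi f\le\int\psi g\le e^{H(f,g)}\int\psi f
\]
for every payoff $\psi\ge0$. In one dimension the two hazard rates also agree
within the factor $e^{H(f,g)}$, on the whole half-line. Our question is which
densities are limits of Erlang mixtures in this sense.

A finite mixture is a polynomial times an exponential, so the question is one
about countable mixtures. It is not answered by $\mathcal K_n^{(d)}$. Already
for $f(x)=e^{-x}$, the density $\mathcal K_n^{(1)}f$ is exponential with rate
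$n(1-e^{-1/n})\ne1$, and so $H(f,\mathcal K_n^{(1)}f)=\infty$ for all $n$.

The closest earlier work that we know concerns power series with nonnegative
coefficients. Erd\H os and K\H ov\'ari \cite{ErdosKovari} showed that the maximum
modulus of an entire function is comparable to such a series, and Abakumov and
Doubtsov \cite{AbakumovDoubtsov} described the weights for which this is so.
These are one-variable results up to constant factors. In several variables,
Calafiore, Gaubert and Possieri \cite{CGP} obtain small relative error for
log-log-convex functions. They do so on compact sets, and with small powers of
posynomials, which are not mixtures. The role of square-root coordinates for
Sz\'asz-type operators is classical \cite{Totik}. We have not found a description
of the relative-error closure of the Erlang mixtures in any dimension.

Our first goal is such a description for densities with a Lipschitz logarithm.
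A limit of Erlang mixtures must resemble a positive sum of exponentials on each
window of side lengths $\delta\sqrt{x_j}$, when $\delta$ is small. We show that
this local condition is sufficient if and only if $d\le2$, and that for $d\le2$
it gives the exact distance. The difficulty is that many exponentials, each of
them harmless, may focus at a point outside their window and exceed the target
there by an unbounded factor. In the plane we rule this out by a maximal
inequality, Lemma~\ref{lem:maximal}. In three dimensions we show that it can be
unavoidable. For $d\ge3$ we still obtain the exact distance for log-concave
densities, but we do not describe the whole closure.

Our second goal is to give criteria that are easy to apply. A second-order
modulus of $\log f$ yields rates in every dimension. In the other direction,
tail dependence forces an Erlang mixture to have tails at least as heavy as
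$e^{-a\sqrt x}$, and we find the best constant $a$. The scale $e^{-\sqrt x}$ is
known to be critical for Poisson sampling \cite{AKS}. The H\"usler--Reiss limit
\cite{HuslerReiss} was obtained for Gaussian vectors with a common exponential
factor by Krupskii, Huser and Genton \cite{KHG}, who treat factors with
Weibull-type or power tails. Our extremal example is the Erlang analogue of
theirs. What is new here is the inequality, which assumes nothing about the
mixing weights.

Section~\ref{sec:notation} fixes notation and introduces the approximation
scheme. Section~\ref{sec:qual} states the distance formula and its failure for
$d\ge3$. Rates are given in Section~\ref{sec:rates}, and tail dependence is
treated in Section~\ref{sec:tail}. The proofs are deferred to
Section~\ref{sec:proofs}.

\section{Notation and preliminary estimates}\label{sec:notation}

We write $\R_+=[0,\infty)$, $\one=(1,\dots,1)$, $|\cdot|$ for the Euclidean
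norm, and $\BB_r$ for the closed Euclidean ball of radius $r$ about $0$. Square
roots, products and inequalities of vectors are taken coordinatewise. Put
\[
\rho(x,y)=|\sqrt x-\sqrt y|,\qquad
B(z,\delta)=\{x\in\R_+^d:\rho(x,z)\le\delta\}.
\]
The sets $B(z,\delta)$ are compact and convex, and
$\rho(x+a,y+a)\le\rho(x,y)$ for $a\in\R_+^d$.

\begin{definition}
For $\beta>0$, let $\mathcal C_\beta$ be the cone of everywhere finite functions
\[
g(x)=e^{-\beta\|x\|_1}\sum_{k\in\N_0^d}c_kx^k,\qquad c_k\ge0,\quad x\in\R_+^d.
\]
Its members with integral one form the class $\mathcal M_\beta$ of
\emph{countable Erlang mixtures with common rate $\beta$}. For a positive
density $f$, set
\[
\Delta(f)=\inf\{H(f,g):g\in\mathcal M_\beta,\ \beta>0\},
\]
where $H(f,g)=\infty$ if $g$ has a zero.
\end{definition}

If $g\in\mathcal C_\beta$ and $H(f,g)<\infty$, then $g$ is integrable, and
normalizing it does not change $H(f,g)$. Thus $\mathcal C_\beta$ may replace
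$\mathcal M_\beta$ in the definition of $\Delta$.

\begin{definition}
An \emph{exponential sum} is a function $E(x)=\int e^{\theta\cdot x}\mu(\mathrm
d\theta)$, where $\mu$ is a nonzero positive measure on $\R^d$ with finite
support. The points of the support are its \emph{exponents}. The \emph{local
defect} of $f$ is
\[
\kappa(f)=\lim_{\delta\downarrow0}\kappa(f;\delta),\qquad
\kappa(f;\delta)=\sup_{z\in\R_+^d}\ \inf_E\ H_{B(z,\delta)}(f,E),
\]
where the infimum is over all exponential sums.
\end{definition}

We use throughout that $\log E$ is smooth and convex. A density $f=e^\phi$ is
called \emph{log-Lipschitz}, with constant $L$, if
$|\phi(x)-\phi(y)|\le L\|x-y\|_1$ on $\R_+^d$.

The first lemma compares $\rho$ with a Euclidean norm. For $z\in(0,\infty)^d$,
let
\[
Q(z)=\prod_{j=1}^d[z_j/4,4z_j],\qquad \|v\|_z^2=\sum_{j=1}^d\frac{v_j^2}{z_j}.
\]

\begin{lemma}[Reduction to a box]\label{lem:box}
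Let $x\in\R_+^d$, and let $x'$ be the point of $Q(z)$ nearest to $x$. Then
\[
\|x-x'\|_1\le4\rho(x,z)^2,\qquad \|x'-z\|_z\le3\rho(x,z).
\]
Moreover, $\rho(y,y')\le2\|y-y'\|_z$ whenever $y,y'\ge z/16$.
\end{lemma}

Let $N_1,\dots,N_d$ be independent with $N_j\sim\mathrm{Poisson}(nx_j)$, and put
$Y_{n,x}=(N_1+1,\dots,N_d+1)/n$.

\begin{lemma}[Exponential moments of the displacement]\label{lem:poisson}
If $N\sim\mathrm{Poisson}(\lambda)$, then
$\PP(|\sqrt N-\sqrt\lambda|\ge t)\le2e^{-t^2}$ for $t\ge0$. Consequently,
$V_{n,x}=1+n\rho(x,Y_{n,x})^2$ satisfies $\EE e^{V_{n,x}/4}\le A_d$, where $A_d$
depends only on $d$.
\end{lemma}

Our approximants keep the Poisson weights of $\mathcal K_n^{(d)}$, but replace
the cell averages by exponential sums $G_z$:
\begin{equation}\label{eq:gn}
g_n(x)=\EE\,G_{Y_{n,x}}(x)
=e^{-n\|x\|_1}\sum_{k\in\N_0^d}\frac{(nx)^k}{k!}\,G_{(k+\one)/n}(x).
\end{equation}
If all exponents lie in $[-M,M]^d$, then each $e^{M\|x\|_1}G_z(x)$ has
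nonnegative Taylor coefficients. In that case $g_n\in\mathcal C_{n+M}$, provided
that $g_n$ is finite.

\begin{proposition}[Gluing]\label{prop:glue}
Let $f=e^\phi$ be a density and let $K,\delta,M>0$. Suppose that for each
$z\in\R_+^d$ there is an exponential sum $G_z$, with exponents in $[-M,M]^d$,
such that
\[
|\log G_z-\phi|\le K\ \text{ on }B(z,\delta),\qquad
\log G_z-\phi\le M\bigl(1+\rho(\cdot,z)^2\bigr)\ \text{ on }\R_+^d.
\]
Then $\Delta(f)\le2K$.
\end{proposition}

\section{Relative approximation theorems}\label{sec:qual}

The main result identifies the global distance with the local defect.

\begin{theorem}[Distance formula]\label{thm:main}
Let $f$ be a log-Lipschitz density on $\R_+^d$. Then $\Delta(f)\ge\kappa(f)$. If
$d\le2$, or if $f$ is log-concave, then
\[
\Delta(f)=\kappa(f)\in[0,\infty].
\]
\end{theorem}

In these cases, therefore, $f$ is a limit of Erlang mixtures in uniform relative
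error if and only if $\kappa(f)=0$. It lies between two constant multiples of an
Erlang mixture if and only if $\kappa(f)<\infty$. Both statements are false for
general densities in higher dimensions.

\begin{theorem}[Failure from dimension three onwards]\label{thm:counter}
For every $d\ge3$ there is a smooth log-Lipschitz density $f$ on $\R_+^d$ with
$\kappa(f)=0$ and $\Delta(f)=\infty$.
\end{theorem}

\begin{remark}
The condition $\kappa(f)=0$ is more rigid than a smoothness condition. For
$q>0$, consider
\[
f_q(x)\propto(e^{-x_1-3x_2}+e^{-3x_1-x_2})^q
\propto e^{-2q(x_1+x_2)}\cosh^q(x_1-x_2).
\]
If $q\in\N$, then $f_q\in\mathcal M_{3q}$. Conversely, suppose that
$\kappa(f_q)=0$. Restricting to the lines $(T+s/2,T-s/2)$, with $T\to\infty$,
shows that $\cosh^qs$ is a locally uniform limit of exponential sums on $\R$.
Since $|E(s+it)|\le E(s)$, Montel's theorem gives it an entire extension. That
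extension vanishes to order $q$ at $i\pi/2$. Hence $\Delta(f_q)=0$ exactly when
$q$ is an integer.
\end{remark}

\section{Relative convergence rates in scale}\label{sec:rates}

When one exponential per window is enough, the scheme \eqref{eq:gn} is explicit
and works in every dimension. For $f=e^\phi$, define
\[
\omega(f;\delta)=\sup\Bigl\{\bigl|\phi(x)+\phi(y)-2\phi\bigl(\tfrac{x+y}2\bigr)\bigr|:
\rho(x,y)\le\delta\Bigr\}.
\]

\begin{theorem}[Second-order modulus bound]\label{thm:rate}
There are constants $c_d,C_d>0$ with the following property. Let $f$ be a
log-Lipschitz density with constant $L$, let $n\in\N$, and suppose that
$\eps_n=\omega(f;n^{-1/2})+L/n\le c_d$. Then there is $g\in\mathcal M_{n+L}$ with
\[
H(f,g)\le C_d\,\eps_n.
\]
\end{theorem}

\begin{corollary}[Log-concave densities]\label{cor:lc}
Let $f$ be log-concave and log-Lipschitz. Then $\omega(f;0+)\le2\Delta(f)$, and
$\Delta(f)=0$ if and only if $\omega(f;0+)=0$.
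\end{corollary}

\begin{corollary}[Densities generated by norms]\label{cor:norm}
Let $d\ge2$ and $f(x)\propto e^{-\|x\|_p}$. If $1\le p<\infty$, then
$\inf_{g\in\mathcal M_n}H(f,g)=O(1/n)$. If $p=\infty$, then $\Delta(f)=\infty$.
\end{corollary}

\section{Bounds on tail dependence}\label{sec:tail}

This section requires no smoothness. Let $d\ge2$, let $X$ have density $f$, and
put $\overline F(x)=d^{-1}\sum_j\PP(X_j>x)$. Define
\[
\chi(f)=\liminf_{x\to\infty}\frac{\PP(\min_jX_j>x)}{\overline F(x)},\qquad
a(f)=\limsup_{x\to\infty}\frac{-\log\overline F(x)}{\sqrt x}.
\]
For identical marginals, $\chi(f)$ is the usual upper tail dependence
coefficient whenever the latter exists. With $Z_1,\dots,Z_d$ independent
standard normal variables, let
\[
\chi_d(\sigma)=\EE\min_je^{\sigma Z_j-\sigma^2/2},\qquad\chi_d(\infty)=0.
\]
This function is continuous on $[0,\infty]$, and
$\chi_d(\sigma)\le\chi_2(\sigma)=2\overline\Phi(\sigma/\sqrt2)$, where
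$\overline\Phi$ is the standard normal survival function.

\begin{theorem}[Sharp tail dependence bound]\label{thm:tail}
Every $g\in\mathcal M_\beta$ satisfies
\[
\chi(g)\le\chi_d\Bigl(\frac{a(g)}{2\sqrt\beta}\Bigr).
\]
For each $\beta>0$ and $a\in[0,\infty]$, equality holds for some
$g\in\mathcal M_\beta$ with identical marginals and $a(g)=a$.
\end{theorem}

\begin{remark}
The properties $a=\infty$ and $\chi>0$ pass from $f$ to $g$ when
$H(f,g)<\infty$. Thus a positive density with both properties has
$\Delta(f)=\infty$. This covers every positive tail dependent density whose
common marginal tail is exponential, gamma, or Weibull with shape above $1/2$.
\end{remark}

\section{Proofs and auxiliary results}\label{sec:proofs}

\subsection{Preliminary estimates and gluing}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Put $r_j=|\sqrt{x_j}-\sqrt{z_j}|$. If $x_j>4z_j$, then
$|x_j-x_j'|\le x_j\le4r_j^2$. If $x_j<z_j/4$, then
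$|x_j-x_j'|\le z_j/4\le r_j^2$. This gives the first bound. The other two follow
from $|s-t|=|\sqrt s-\sqrt t|(\sqrt s+\sqrt t)$, because $x_j'$ lies between
$x_j$ and $z_j$, $\sqrt{x_j'}+\sqrt{z_j}\le3\sqrt{z_j}$, and
$\sqrt{y_j}+\sqrt{y_j'}\ge\sqrt{z_j}/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
The case $\lambda=0$ is trivial. Otherwise the Chernoff exponent at the level
$k$ is $k\log(k/\lambda)-k+\lambda$. It is at least $(\sqrt k-\sqrt\lambda)^2$,
since $\log s\le2(\sqrt s-1)$. This proves the tail bound, and integration gives
$\EE e^{(\sqrt N-\sqrt\lambda)^2/2}\le3$. As
$V_{n,x}\le1+2d+2\sum_j(\sqrt{N_j}-\sqrt{nx_j})^2$, we may take
$A_d=3^de^{(1+2d)/4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:glue}]
Write $r=\rho(x,Y_{n,x})$. By Lemma~\ref{lem:poisson}, for $n\ge8M$,
\[
\PP(r>\delta)\le\EE\bigl[e^{M(1+r^2)};r>\delta\bigr]
\le A_de^{M-n\delta^2/8}=:t_n.
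\]
The function \eqref{eq:gn} therefore satisfies
$e^{-K}(1-t_n)\le g_n/f\le e^K+t_n$ on $\R_+^d$. In particular
$g_n\in\mathcal C_{n+M}$. Let $n\to\infty$.
\end{proof}

\subsection{Local exponential sums and the distance formula}

The local defect supplies only the first of the two bounds needed for gluing.
The second will come from the next lemma. Its left-hand side is a weighted form
of the Shtarkov sum \cite{Shtarkov} of a one-parameter exponential family. The
essential feature is that the constant depends neither on the number nor on the
size of the exponents.

\begin{lemma}[Maximal inequality along a segment]\label{lem:maximal}
Let $E$ and $E'$ be exponential sums with measures $\mu$ and $\mu'$, let $S$ be
a compact line segment, and let $R\ge2$. Put
\[
b(v)=\frac{\log E(Rv)-\log E'(v)}{R-1},
\]
and suppose that $\log E'(2v)-\log E'(v)\le b(v)+D$ for all $v\in S$. Then, with
$C_0=32e^8$,
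\[
\int\max_{v\in S}e^{R(\theta\cdot v-b(v))}\,\mu(\mathrm d\theta)
\le C_0Re^DE'(0).
\]
\end{lemma}

\begin{proof}
Parametrize $S$ by $v=v_0+wv_1$, $0\le w\le1$. Set $\gamma=1/(R-1)\in(0,1]$ and
\[
\lambda(w)=\log E'(v),\qquad
\Psi(w)=\lambda(w)-b(v)=(1+\gamma)\lambda(w)-\gamma\log E(Rv).
\]
Let $P_w(\mathrm d\theta)=e^{\theta\cdot v-\lambda(w)}\mu'(\mathrm d\theta)$.
Under these probability measures the statistic $s=\theta\cdot v_1$ is
stochastically increasing in $w$, because the likelihood ratios are monotone.

\emph{Step 1: a partition.} Let
$J(w,w')=\frac12(\lambda(w)+\lambda(w'))-\lambda(\frac{w+w'}2)$. Choose
successively $0=w_0<\dots<w_m=1$ with $J(w_{i-1},w_i)=2$ for $i<m$ and
$J(w_{m-1},w_m)\le2$. The process stops because $\lambda$ is uniformly
continuous. Let $\ell_i$ be the chord of $\lambda$ over $S_i=[w_{i-1},w_i]$. A
nonnegative concave function on an interval is at most twice its midpoint value,
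so
\begin{equation}\label{eq:chord}
0\le\ell_i-\lambda\le4\quad\text{on }S_i.
\end{equation}
For $1\le i<m$, let $c_i$ be the slope of $\ell_i$. Put $c_0=-\infty$ and
$c_m=c_{m+1}=\infty$. The sequence $(c_i)$ is nondecreasing. For $1\le i<m$ we
have $\mathrm dP_{w_i}/\mathrm dP_{w_{i-1}}=e^{(w_i-w_{i-1})(s-c_i)}$, whence
\[
P_{w_{i-1}}(s>c_i)+P_{w_i}(s\le c_i)
=\int\min(\mathrm dP_{w_{i-1}},\mathrm dP_{w_i})
\le\int\sqrt{\mathrm dP_{w_{i-1}}\mathrm dP_{w_i}}=e^{-2}.
\]
Let $A_i=\{c_{i-1}<s\le c_{i+1}\}$ for $1\le i\le m$. By stochastic
monotonicity, $P_w(A_i)\ge1-2e^{-2}>2^{-1/2}$ for all $w\in S_i$. Each $\theta$
belongs to at most two of the sets $A_i$.

\emph{Step 2: summation over the partition.} For $w\in S_i$, the
Cauchy--Schwarz inequality gives
\[
\frac12\le\int e^{\theta\cdot v}\dd P_w\int_{A_i}e^{-\theta\cdot v}\dd P_w
=\frac{E'(2v)}{E'(v)}\cdot\frac{\mu'(A_i)}{E'(v)}
\le e^{D-\Psi(w)}\mu'(A_i).
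\]
The total mass of $\mu'$ is $E'(0)$, so
\begin{equation}\label{eq:sumPsi}
\sum_{i=1}^m\max_{S_i}e^\Psi\le4e^DE'(0).
\end{equation}

\emph{Step 3: one interval.} On $S_i$, put
$q_\theta(w)=e^{R(\theta\cdot v-\ell_i(w))}$ and
$q=\int q_\theta\,\mu(\mathrm d\theta)$. Since $\gamma R=1+\gamma\le2$, the bound
\eqref{eq:chord} gives
\[
e^{R(\theta\cdot v-b(v))}\le q_\theta\,q^{-1-\gamma},\qquad
q^{-\gamma}\le e^8e^\Psi.
\]
Let $q_*=\min_{S_i}q$. As $q$ is convex, the set $\{q\le2^kq_*\}$ is an interval
$[\alpha_k,\alpha_k']$ for each $k\ge1$. On this interval
$q_\theta\le q_\theta(\alpha_k)+q_\theta(\alpha_k')$. Every $w\in S_i$ satisfies
$2^{k-1}q_*\le q(w)\le2^kq_*$ for some $k\ge1$. Therefore
\[
\int\max_{S_i}\frac{q_\theta}{q^{1+\gamma}}\,\mu(\mathrm d\theta)
\le\sum_{k\ge1}\frac{2\cdot2^kq_*}{(2^{k-1}q_*)^{1+\gamma}}
=\frac{4q_*^{-\gamma}}{1-2^{-\gamma}}
\le8e^8R\max_{S_i}e^\Psi,
\]
where we used $1-2^{-\gamma}\ge\gamma/2$. Sum over $i$ and apply
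\eqref{eq:sumPsi}.
\end{proof}

In the plane, finitely many segments account for all directions. This is the
source of the restriction on $d$ in the next statement.

\begin{proposition}[Control outside the window]\label{prop:extend}
Let $K,\eps>0$, let $\Omega\subset\R^d$ be convex with $0\in\Omega$, and let
$\psi$ be continuous on $\Omega+\BB_{10}$. Suppose that for each $\xi\in\Omega$
there is an exponential sum $E_\xi$ with $|\log E_\xi-\psi|\le K$ on
$\xi+\BB_{10}$. If $d=2$, or if $\psi$ is concave, then there is an exponential
sum $G$ such that
\begin{enumerate}
\item[(a)] $|\log G-\psi|\le K+\eps$ on $\BB_1$;
\item[(b)] $\log G(u)\le\psi(u)+C(1+|u|^2)$ for $u\in\Omega$;
\item[(c)] every exponent $\theta$ of $G$ satisfies
$|\theta_j|\le C+\sup_{u\in\BB_5}|\psi(u+e_j)-\psi(u)|$ for each $j$.
\end{enumerate}
Here $e_j$ is the $j$th unit vector, and $C$ depends only on $K$ and $\eps$.
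\end{proposition}

\begin{proof}
The convexity of $\log E_\xi$ gives
\begin{equation}\label{eq:almost}
\psi(y+v)-2\psi(y)+\psi(y-v)\ge-4K
\end{equation}
whenever $y\pm v$ lie in one ball $\xi+\BB_{10}$ with $\xi\in\Omega$. Write
$\Lambda=\log E_0$, and let $\mu$ be the measure of $E_0$.

\emph{The concave case.} On $\BB_{10}$ the concave function $\psi-K$ lies below
the convex function $\Lambda$. By separation there is an affine $\ell$ between
them, and then $|\ell-\psi|\le K$ on $\BB_{10}$. Thus $G=e^\ell$ satisfies (a)
and (c). For $u\in\Omega\setminus\{0\}$, divide the segment $[0,u]$ into
$m=\lceil|u|\rceil$ equal steps. Summing \eqref{eq:almost} twice gives
$(\psi-\ell)(u)\ge-K-2Km-2Km(m-1)$, which proves (b).

\emph{The planar case.} Choose $A>0$ with $1-8C_0e^{-2A}\ge e^{-\eps}$, and set
\[
\Theta=\nabla\Lambda(\BB_4)+\BB_A,\qquad
G(u)=\int_\Theta e^{\theta\cdot u}\mu(\mathrm d\theta).
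\]
Each partial derivative of $\Lambda$ lies between the corresponding backward and
forward unit differences. This proves (c).

To prove (a), fix $y\in\BB_1$, and let $\Sigma$ be the boundary of $[-1,1]^2$.
Suppose that $\theta$ satisfies
\begin{equation}\label{eq:kept}
\theta\cdot v\le\Lambda(y+2v)-\Lambda(y+v)+A\qquad(v\in\Sigma).
\end{equation}
Then the concave function $u\mapsto\theta\cdot u-\Lambda(u)-A\|u-y\|_\infty$ is
nonincreasing along each ray $y+tv$, $t\ge2$, $v\in\Sigma$. It therefore has a
global maximum at a point $u^*$ with $|u^*|\le1+2\sqrt2<4$. At that point
$|\theta-\nabla\Lambda(u^*)|\le A$, so $\theta\in\Theta$. Thus every
$\theta\notin\Theta$ violates \eqref{eq:kept}. Apply Lemma~\ref{lem:maximal} to
each of the four sides of $\Sigma$, with $E=E'=E_0(y+\cdot)$, $R=2$ and $D=0$.
We obtain
\[
e^{2A}\bigl(E_0(y)-G(y)\bigr)\le8C_0E_0(y).
\]
Hence $e^{-\eps}E_0\le G\le E_0$ on $\BB_1$, and (a) follows.

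Since $G\le E_0$, assertion (b) is clear for $|u|\le10$. Let $u\in\Omega$ with
$|u|>10$. Put $R=\lfloor|u|\rfloor-4\ge6$ and $v_0=-u/|u|$, let $v_1$ be a unit
vector orthogonal to $v_0$, and let
\[
S=\{v_0+wv_1:|w|\le4/R\}.
\]
Every point of $\BB_4$ has the form $u+tv$ with $v\in S$ and $t\ge R$.

Fix $v\in S$, and note that $|v|\le2$. For $0\le i\le R$, the point $u+iv$ is
within distance $4$ of $u+iv_0\in\Omega$. So \eqref{eq:almost} applies to the
sequence $a_i=\psi(u+iv)$, and yields
\begin{equation}\label{eq:slopes}
a_2-a_1-4KR\le\frac{a_R-a_1}{R-1}\le a_R-a_{R-1}+4KR.
\end{equation}
Furthermore, $u+v$ and $u+2v$ lie in $u+\BB_{10}$, while $u+(R-1)v$ and $u+Rv$
lie in $\BB_{10}$.

We now use Lemma~\ref{lem:maximal} with $E=E_0(u+\cdot)$ and $E'=E_u(u+\cdot)$.
The quantity $b(v)$ is within $K$ of the middle term of \eqref{eq:slopes}. By
the left inequality, the hypothesis of the lemma holds with $D=5KR$. If
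$\theta\in\Theta$, then $|\theta-\nabla\Lambda(u+tv)|\le A$ for some $v\in S$ and
$t\ge R$. For this $v$, convexity and the right inequality give
\[
\theta\cdot v\ge\Lambda(u+Rv)-\Lambda(u+(R-1)v)-2A\ge b(v)-5KR-2A.
\]
The measure of $E$ is $e^{\theta\cdot u}\mu(\mathrm d\theta)$, so the lemma
implies
\[
e^{-R(5KR+2A)}G(u)\le C_0Re^{5KR}E_u(u)\le C_0Re^{5KR+K}e^{\psi(u)}.
\]
Since $R\le|u|$, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The inequality $\kappa\le\Delta$.} Let
$g(x)=e^{-\beta\|x\|_1}P(x)$ belong to $\mathcal C_\beta$, with $H(f,g)<\infty$.
Given $z$ and $\delta$, put $y_j=(\sqrt{z_j}+\delta)^2$ and
$\hat x_j=y_je^{(x_j-y_j)/y_j}$. For $x\in B(z,\delta)$ we have
$0\le y_j-x_j\le4\delta\sqrt{y_j}$, and therefore
\[
0\le\hat x_j-x_j\le\frac{(x_j-y_j)^2}{2y_j}\le8\delta^2.
\]
The function $E(x)=e^{-\beta\|x\|_1}P(\hat x)$ is a series of exponentials in
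$x$ with nonnegative coefficients. It converges uniformly on $B(z,\delta)$, and
there $\log(E/f)(x)$ differs from $\log(g/f)(\hat x)$ by at most
$8d(\beta+L)\delta^2$. Passing to partial sums, we find that
$\kappa(f;\delta)\le H(f,g)+16d(\beta+L)\delta^2$. Let $\delta\downarrow0$ and
take the infimum over $g$.

\emph{The inequality $\Delta\le\kappa$.} Assume that $\kappa(f)<\infty$, and
that $d=2$ or $f$ is log-concave. Fix $K>\kappa(f)/2$ and $\eps>0$. Choose
$\eta>0$ with $dL\eta\le\eps$, and then $0<h\le\sqrt\eta/60$ with
$\kappa(f;20h)<2K$. For $z\ge\eta\one$, set
\[
x(u)=z+h\sqrt z\,u,\qquad\Omega=\{u:x(u)\in Q(z)\},\qquad\psi(u)=\phi(x(u)).
\]
On $\Omega+\BB_{10}$ we have $x(u)\ge z/4-z/6\ge z/16$. By Lemma~\ref{lem:box},
the ball $\xi+\BB_{10}$ is mapped into $B(x(\xi),20h)$ for each $\xi\in\Omega$.
After multiplying the local exponential sums by constants, we see that
Proposition~\ref{prop:extend} applies. Let $\widetilde G_z$ be the resulting
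sum, written in the variable $x$.

By (c), the exponents of $\widetilde G_z$ lie in $[-M_0,M_0]^d$, where
$M_0=L+C/(h\sqrt\eta)$. If $\rho(x,z)\le h/3$, then $x\in Q(z)$ and
$\|x-z\|_z\le h$. So (a) gives $|\log\widetilde G_z-\phi|\le K+\eps$ on
$B(z,h/3)$. For arbitrary $x\in\R_+^d$, apply (b) at the point $x'$ of
Lemma~\ref{lem:box}, and use the Lipschitz bounds to pass from $x'$ to $x$:
\[
\log\widetilde G_z(x)-\phi(x)
\le C\bigl(1+9h^{-2}\rho(x,z)^2\bigr)+4(M_0+L)\rho(x,z)^2.
\]
None of these constants depends on $z$.

For any $z\in\R_+^d$, now put $G_z(x)=\widetilde G_{z+\eta\one}(x+\eta\one)$.
Translation by $\eta\one$ does not increase $\rho$, and it changes $\phi$ by at
most $\eps$. Proposition~\ref{prop:glue} gives $\Delta(f)\le2(K+2\eps)$, and
hence $\Delta(f)\le\kappa(f)$.

Finally, for any $d$, the density $f^+(x,t)=f(x)e^{-t}$ on $\R_+^{d+1}$
satisfies
\begin{equation}\label{eq:lift}
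\kappa(f^+)\le\kappa(f),\qquad\Delta(f)\le\Delta(f^+).
\end{equation}
For the first inequality, multiply the local sums by $e^{-t}$. For the second,
restrict the approximants to $t=0$. So the case $d=1$ follows from $d=2$.
\end{proof}

\subsection{The counterexample}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
By \eqref{eq:lift}, it is enough to treat $d=3$. Below, $C$ and the constants
implied by $\asymp$ are independent of the large parameters $N$ and $T$.

\emph{Step 1: a model on $\R^3$.} Let
$I(r)=(2\pi)^{-1}\int_0^{2\pi}e^{r\cos\vartheta}\dd\vartheta$ be the modified
Bessel function. For $r\ge0$, it satisfies $I(r)\asymp e^r(1+r)^{-1/2}$ and
$0\le(\log I)'(r)\le1$. Write $u=(t,v)\in\R\times\R^2$ and $r=|v|$, and put
\[
U(u)=N^{1/8}I(Nr)e^{-Nt},\qquad W(u)=N^{-t/4}I(2Nr)e^{-2Nt}.
\]
Both are positive integrals of exponentials over a circle. Riemann sums show
that they are locally uniform limits of exponential sums. We have
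$U^2/W\asymp N^{(1+t)/4}(1+Nr)^{-1/2}$. Thus $U\le CN^{-1/32}\sqrt W$ if
$t\le3/4$ and $r\ge1/8$. Also $U\le N^{1/8}e^{-N/8}$ if $t\ge1/4$ and $r\le1/8$.
Consequently,
\begin{equation}\label{eq:slab}
U\le CN^{-1/32}(1+W)\qquad\text{on the slab }\tfrac14\le t\le\tfrac34.
\end{equation}
Fix a smooth $\zeta:\R\to[0,1]$ with $\zeta=0$ for $t\le1/4$ and $\zeta=1$ for
$t\ge3/4$, and let
\[
F_N=1+W+\zeta(t)U.
\]

We claim that, for large $N$, no convergent series $G$ of exponentials with
nonnegative coefficients can satisfy $G\asymp F_N$ on $\BB_{10}$ with fixed
constants. Since $F_N$ is invariant under rotations of $v$, we may average $G$
over these rotations. It then becomes a positive combination of functions
$\alpha(t,r)=e^{\tau t}I(\lambda r)$ with $\lambda\ge0$. In the coordinates
$(t,r)$, consider the points
\[
p=\Bigl(2,\,2+\frac{\log N}{2N}\Bigr),\qquad
p'=\Bigl(2,\,2+\frac{3\log N}{8N}\Bigr).
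\]
If $\lambda\ge N/2$, then $\alpha(p)^2\le CN^{-1/2}\alpha(0)\alpha(2p)$, by the
estimate for $I$. If $\lambda<N/2$, then $\alpha(p)\le N^{1/16}\alpha(p')$, by
the bound on $(\log I)'$. Summing and using Cauchy--Schwarz, we get
\begin{equation}\label{eq:four}
G(p)\le CN^{-1/4}\sqrt{G(0)G(2p)}+N^{1/16}G(p').
\end{equation}
At $(t,t+sN^{-1}\log N)$, with $t\in\{2,4\}$ and $0\le s\le1$, we have
$U\asymp N^{s-3/8}$ and $W\asymp N^{2s-1/2-t/4}$. Hence
\[
F_N(p)\asymp N^{1/8},\qquad F_N(2p)\asymp N^{5/8},\qquad F_N(p')\asymp1,\qquad
F_N(0)=2.
\]
If $G\asymp F_N$, then \eqref{eq:four} gives $N^{1/8}\le CN^{1/16}$. This proves
the claim.

\emph{Step 2: the density.} Fix a smooth $\zeta_0:\R^3\to[0,1]$ that equals $1$
on $\BB_{1/4}$ and vanishes outside $\BB_{1/2}$. For $T=4^i$, take $N=T^{1/4}$
and $u=(x-T\one)/\sqrt T$, and set
\[
b_i(x)=\zeta_0\bigl(u/\sqrt T\bigr)\,e^{-|u|^2}\bigl(W(u)+\zeta(t)U(u)\bigr),
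\qquad
f(x)=c\,e^{-\|x\|_1}\Bigl(1+\sum_{i\ge i_0}b_i(x)\Bigr).
\]
Here $i_0$ is large. The supports of the $b_i$ lie in the disjoint cubes
$[T/2,3T/2]^3$. From $U+W\le e^{CN(1+|u|)}$ we obtain $b_i\le e^{C\sqrt T}$, so
$c$ can be chosen to make $f$ a density. We also obtain
\begin{equation}\label{eq:far}
e^{-|u|^2}(U+W)\le e^{-T/32}\qquad\bigl(|u|\ge\sqrt T/4\bigr).
\end{equation}

On the support of $b_i$, the logarithms of $e^{-|u|^2}U$ and $e^{-|u|^2}W$ have
$x$-gradients of size at most $C(|u|+N)/\sqrt T\le C$. The terms containing
$\zeta'$ or $\nabla\zeta_0$ are controlled by \eqref{eq:slab} and
\eqref{eq:far}. Thus $|\nabla b_i|\le C(1+b_i)$, and $f$ is log-Lipschitz.

\emph{Step 3: $\kappa(f)=0$.} Let $\delta<1/12$. A ball $B(z,\delta)$ meets the
support of at most one $b_i$. If it meets none, then $f$ is an exponential on
it. If it meets the support of $b_i$, then its diameter in the variable $u$ is
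at most $6\delta<1/2$. So it lies in $\{t\le3/4\}$ or in $\{t\ge1/4\}$. By
\eqref{eq:slab} and \eqref{eq:far}, the function $1+b_i$ agrees on it, up to a
factor $1+O(N^{-1/32})$, with
\[
1+e^{-|u|^2}W\qquad\text{or}\qquad1+e^{-|u|^2}(W+U),
\]
respectively. On the ball, $e^{-|u|^2}$ is within a factor $e^{36\delta^2}$ of a
single exponential. Hence
\[
\inf_EH_{B(z,\delta)}(f,E)\le C\bigl(N^{-1/32}+\delta^2\bigr).
\]
Given $\eps>0$, this is less than $\eps$ for all large $i$ and small $\delta$.
The balls meeting the remaining supports lie in a fixed compact set. There the
oscillation of $\log f$ over a ball tends to zero uniformly as
$\delta\downarrow0$. Thus $\kappa(f)=0$.

\emph{Step 4: $\Delta(f)=\infty$.} Suppose that
$g(x)=e^{-\beta\|x\|_1}P(x)$ belongs to $\mathcal C_\beta$ and that $g\asymp f$.
For $u\in\BB_{10}$, let $x=T\one+\sqrt Tu$ and $\hat x_j=Te^{u_j/\sqrt T}$. Then
$\|\hat x-x\|_1\le C$. The function $G(u)=e^{(1-\beta)\|x\|_1}P(\hat x)$ is a
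convergent series of exponentials in $u$ with nonnegative coefficients. Since
$f$ is log-Lipschitz,
\[
G(u)\asymp e^{\|x\|_1}g(\hat x)\asymp e^{\|x\|_1}f(x)\asymp F_N(u)
\qquad(u\in\BB_{10}).
\]
For large $i$, this contradicts Step 1.
\end{proof}

\subsection{Proofs of the rates in scale}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $\omega=\omega(f;n^{-1/2})$ and $h=1/(4\sqrt{dn})$. For $z\ge\one/n$,
consider the box $\Pi=\prod_j[z_j-h\sqrt{z_j},z_j+h\sqrt{z_j}]\subset Q(z)$. Let
$\ell_z$ be the affine function that agrees with $\phi$ at the lowest vertex $a$
of $\Pi$ and at the $d$ adjacent vertices. Its slopes lie in $[-L,L]$. Put
$\psi=\phi-\ell_z$. By Lemma~\ref{lem:box},
\begin{equation}\label{eq:second}
|\psi(y+v)-2\psi(y)+\psi(y-v)|\le\omega
\quad\text{if }y\pm v\in Q(z)\text{ and all }|v_j|\le h\sqrt{z_j}.
\end{equation}

We first bound $\psi$ on $\Pi$ by the usual Whitney-type argument. On an edge
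issuing from $a$, the function $\psi$ vanishes at both ends. Apply
\eqref{eq:second} at a maximum point $y$ of $|\psi|$ on the edge, with $y+v$ the
nearer end. This gives $|\psi|\le\omega$ on the edge. The two diagonals of a
parallelogram in $\Pi$ share their midpoint, so
$|\psi(a+v+v')-\psi(a+v)-\psi(a+v')|\le2\omega$. Adding one coordinate at a time
yields $|\psi|\le3d\omega$ on $\Pi$.

For $x\in\R_+^d$, let $x'$ be as in Lemma~\ref{lem:box}. Put
$m=\lfloor3\rho(x,z)/h\rfloor+1$ and $v=(x'-z)/m$. Then $\|v\|_z\le h$, so
$z+v\in\Pi$. Summing \eqref{eq:second} twice gives
$|\psi(x')|\le(3d+6dm+m^2)\omega$. Also $|\psi(x)-\psi(x')|\le8L\rho(x,z)^2$.
Therefore
\[
|\phi(x)-\ell_z(x)|\le\tau\bigl(1+n\rho(x,z)^2\bigr),\qquad\tau=C_d'\eps_n,
\]
with $C_d'$ depending only on $d$.

Take $G_z=e^{\ell_z}$ in \eqref{eq:gn}, and let $c_d=1/(4C_d')$, so that
$\tau\le1/4$. By Jensen's inequality and Lemma~\ref{lem:poisson},
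\[
A_d^{-4\tau}\le\EE e^{-\tau V_{n,x}}\le\frac{g_n(x)}{f(x)}
\le\EE e^{\tau V_{n,x}}\le A_d^{4\tau}.
\]
Thus $g_n\in\mathcal C_{n+L}$ and $H(f,g_n)\le8\tau\log A_d$. It remains to
normalize $g_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lc}]
If $\rho(x,y)\le\delta$, then $B(x,\delta)$ contains the segment $[x,y]$. For
every exponential sum $E$, the convexity of $\log E$ gives
\[
0\le2\phi\bigl(\tfrac{x+y}2\bigr)-\phi(x)-\phi(y)\le2H_{B(x,\delta)}(f,E).
\]
Hence $\omega(f;\delta)\le2\kappa(f;\delta)$. Now use Theorems~\ref{thm:main}
and~\ref{thm:rate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norm}]
Here $L=1$. For $p<\infty$, the Hessian of $\|x\|_p$ on the open orthant lies
between $0$ and $(p-1)\operatorname{diag}(1/x_j)$. The latter is the Hessian of
$(p-1)\sum_jx_j\log x_j$. Moreover,
\[
s\log\frac{2s}{s+t}+t\log\frac{2t}{s+t}\le\frac{(s-t)^2}{s+t}
\le2(\sqrt s-\sqrt t)^2.
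\]
So $\omega(f;\delta)\le2(p-1)\delta^2$, and Theorem~\ref{thm:rate} applies. For
$p=\infty$, the points $T\one\pm\delta\sqrt Te_1$ are at $\rho$-distance at most
$2\delta$, and the corresponding second difference of $\|\cdot\|_\infty$ is
$\delta\sqrt T$. Letting $T\to\infty$ gives $\omega(f;0+)=\infty$, and
Corollary~\ref{cor:lc} applies.
\end{proof}

\subsection{Proof of the tail dependence bound}

The argument integrates a convolution-type inequality against an exponential
weight, in the spirit of the Mercerian theorems of \cite{DrasinShea}.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Replacing $X$ by $\beta X$, we may assume that $\beta=1$. Given a random shape
vector $(M_1,\dots,M_d)$, the $X_j$ are independent Erlang variables. Let $S_m$
be the Erlang survival function with shape $m$, and put
$\pi_m=d^{-1}\sum_j\PP(M_j=m)$. By the inequality of arithmetic and geometric
means,
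\[
\overline F=\sum_m\pi_mS_m,\qquad\PP(\min_jX_j>x)\le\sum_m\pi_mS_m(x)^d.
\]
There is nothing to prove if $a(g)=0$. Otherwise it suffices, by continuity, to
show that $\chi(g)\le\chi_d(\sigma)$ whenever $0<2\sigma<a(g)$.

Suppose instead that $\chi_d(\sigma)<c<\chi(g)$, and put $D_m=S_m^d-cS_m$. Then
there is $x_0$ such that
\begin{equation}\label{eq:positive}
\sum_m\pi_mD_m(x)\ge0\qquad(x\ge x_0).
\end{equation}
Since $0<c<1$, each $D_m$ changes sign once, from positive to negative. We have
\[
\int_{\R}\bigl(\overline\Phi(t)^d-c\,\overline\Phi(t)\bigr)\sigma e^{\sigma t}\dd t
=e^{\sigma^2/2}\bigl(\chi_d(\sigma)-c\bigr)<0.
\]
Choose $R>0$ so that the integral over $(-\infty,2R]$ is still negative. Let
$w(x)=e^{2\sigma\sqrt x}$ and $y_m=(\sqrt m+R)^2$. Substitute
$t=2(\sqrt x-\sqrt m)$. The central limit theorem and dominated convergence then
show that $w(m)^{-1}\int_0^{y_m}D_m\dd w$ tends to this negative integral. So
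$\int_0^{y_m}D_m\dd w<0$ for all $m\ge m_0$, say. In view of the sign pattern of
$D_m$,
\begin{equation}\label{eq:negative}
\int_s^xD_m\dd w\le0\qquad(m\ge m_0,\ x\ge y_m,\ 0\le s\le x).
\end{equation}

Increase $m_0$ so that $\pi_m>0$ for some $m<m_0$. Then increase $x_0$ so that
$D_m<0$ on $[x_0,\infty)$ for all $m<m_0$. Integrate \eqref{eq:positive} against
$\mathrm dw$ over $[x_0,x]$, where $x\ge x_0+1$. The indices $m<m_0$ contribute
at most $-\eta$, for some $\eta>0$ independent of $x$. Using \eqref{eq:negative}
and $D_m\le1$ for the other indices, we obtain
\[
\eta\le w(x)\sum_{m:\,y_m>x}\pi_m.
\]
Take $x=(\sqrt y+R)^2$ with $y$ large. Then
\[
\overline F(y)\ge\inf_mS_m(m)\sum_{m>y}\pi_m
\ge\inf_mS_m(m)\,\eta\,e^{-2\sigma R}e^{-2\sigma\sqrt y}.
\]
The infimum is positive because $S_m(m)\to1/2$. Hence $a(g)\le2\sigma$, a
contradiction.

For equality, let $M_1=\dots=M_d=M$. Let $N_1,\dots,N_d$ be independent
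$\mathrm{Poisson}(x)$ variables, independent of $M$. Then
\[
\PP(\min_jX_j>x)=\PP(M>\max_jN_j),\qquad\overline F(x)=\PP(M>N_1).
\]
For $a=2\sigma\in(0,\infty)$, choose $\PP(M>k)=e^{-2\sigma\sqrt k}$,
$k\in\N_0$. The variables $2(\sqrt x-\sqrt{N_j})$ converge jointly in law to the
$Z_j$. Their exponentials are uniformly integrable by Lemma~\ref{lem:poisson}.
Therefore
\[
w(x)\,\PP(\min_jX_j>x)\to\EE\min_je^{\sigma Z_j},\qquad
w(x)\,\overline F(x)\to e^{\sigma^2/2}.
\]
Thus $a(g)=2\sigma$ and $\chi(g)=\chi_d(\sigma)$. For $a=0$, choose
$\PP(M>k)=1/(k+1)$. Then $x/(N_j+1)\to1$ in probability, and its mean is
$1-e^{-x}$, so the convergence holds in $L^1$. Both tail probabilities are then
asymptotic to $1/x$. For $a=\infty$, take $M=1$.
\end{proof}

\end{document}
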